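\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\md}{\mathbf{d}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\h}{h}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Differentially Private Response Mechanisms and Random Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterise the queries on a finite database space that can be answered with $(\e,\delta)$-differential privacy. Up to a constant factor in $\e$ and a change in $\delta$ that is quasi-polynomial for fixed $\e$, a private mechanism exists exactly when the databases can be partitioned at random, into sets sharing a correct response, so that every small cluster of nearby databases has a fair chance of staying together. Using \emph{sufficient sets of neighbours}, we turn each such partition into an exponential mechanism, bound the optimal error of a sanitisation on both sides, and show that a mechanism which is private on an arbitrary set of databases extends to all databases. For the characterisation, the change in $\delta$ is optimal up to a constant power.
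\end{abstract}

\maketitle

\section{Introduction}

Differential privacy \cite{DMNS06,DKM06} limits the effect of one record on a published response: the probability of an event may grow by a factor $e^\e$ and by an additive amount $\delta$. A data holder needs to know which queries can be answered accurately under this constraint, and by what mechanism.

Holohan, Leith and Mason \cite{HLM16} studied this question for the identity query on categorical data. They found \emph{sufficient sets}, a small collection of events on which it is enough to test the privacy of a discrete exponential mechanism, and they identified the product sanitisation with the least maximal expected Hamming error. Their error analysis rests on the symmetry of the space of all databases. That symmetry is lost for other queries, and also when the databases of interest obey constraints such as published totals.

When $\delta=0$ there is a general way to build mechanisms without symmetry. One gives each response the largest weight it receives from any database, discounted exponentially by the distance to that database. When $\delta>0$ this breaks down. Each neighbour may have its own exceptional event of probability $\delta$, and a database may have far more than $1/\delta$ neighbours. The gains that $\delta>0$ allows have instead come from a variety of special constructions, such as Gaussian noise and stability tests.

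Our aim is a single criterion for $\delta>0$ that applies to every query. Call a set of databases \emph{compatible} if its members share a correct response. Let a \emph{cluster} consist of a database and at most $N$ others within distance about $\e^{-1}\ln(1/\delta)$ of it, where $\ln N$ is about $\e^{-1}\ln^2(1/\delta)$. Our main result, Theorem~\ref{th:equiv}, concerns the following property.
\begin{quote}
There is a random partition of the databases into compatible sets under which each cluster lies in a single block with probability at least $\delta^3$.
\end{quote}
For mechanisms that never answer wrongly, this property is necessary for $(\e/34,N^{-2})$-differential privacy and sufficient for $(\e,\delta)$-differential privacy. None of the parameters depends on the number of rows, categories or responses.

The property mentions no likelihood ratios, and it has a dual form that involves only deterministic sets. We thereby obtain a counterpart of Yao's principle \cite{Yao77} for approximate differential privacy. Whenever a query cannot be answered privately, there is a random cluster which every compatible set is far more likely to meet than to contain.

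The key step is to look for sufficient sets of \emph{neighbours} in place of sufficient sets of events. In Section~\ref{sc:suff} we show that an exponential mechanism needs to consult only a few neighbours of each database at each distance, and is then private with respect to all of them. Section~\ref{sc:part} proves the characterisation and applies it to the maximal expected error of sanitisations (Theorem~\ref{th:error}). In Section~\ref{sc:ext} we show that a mechanism which is private on any subset of the databases extends to the whole space (Theorem~\ref{th:ext}). Section~\ref{sc:opt} shows that $N$ is optimal up to a constant power, and that extension cannot be achieved with a polynomial change in $\delta$. Section~\ref{sc:conc} concludes.

\subsection{Related work}

The exponential mechanism is due to McSherry and Talwar \cite{MT07}. For $\delta=0$, distance-discounted envelopes appear in the extension theorem of Borgs, Chayes, Smith and Zadik \cite{BCSZ18}, in the inverse sensitivity mechanism \cite{AD20}, and in the work of Fitzsimons \cite{Fit26}. Our construction modifies these envelopes, and pays the same factor of two for normalisation. Also for $\delta=0$, Boedihardjo, Strohmer and Vershynin \cite{BSV24} describe the optimal error on classes of metric spaces by packing numbers. For linear queries, geometric bounds were given in \cite{HT10,NTZ13}, and fingerprinting codes give lower bounds when $\delta>0$ \cite{BUV14}.

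The use of stability to obtain approximate privacy goes back to Dwork and Lei \cite{DL09}. For statistical problems, privacy is related to the agreement of two runs on independent samples \cite{GKM21,BGH23}. Closer to our setting, stability under the deletion of rows has been turned into privacy in \cite{KL23,GKK23}. Two recent preprints characterise private learning, one by the probability mass that a learner preserves under deletions \cite{PAC} and one by an isoperimetric condition on samples \cite{Growth}. In deletion arguments, the sub-databases of the input form a ready-made small family against which to compare it. A general neighbour relation, or a general set of admissible databases, provides no such family, and our task is to construct one.

Random partitions that preserve pairs of points or whole balls are standard in metric geometry \cite{CCG98,LN05}; ours lie between the two. Passing from distributions to level sets and then to partitions is also a familiar step, as in \cite{KT02,Ele21}. The new implication in Theorem~\ref{th:equiv} is the one leading back from partitions to privacy.

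\section{Preliminaries}\label{sc:prelim}

\subsection{Database model}
Let $D$ be a finite set of categories and let $\X=D^n$ be the set of databases with $n$ rows. We write $\h$ for Hamming distance, $\x\sim\x'$ when $\h(\x,\x')=1$, and $B(\x,r)$ for the closed ball of radius $r$ about $\x$. We fix a non-empty set $\D\subseteq\X$ of \emph{admissible} databases. Accuracy is required on $\D$ and privacy on all of $\X$. The choice $\D=\X$ is allowed.

\textbf{Note:} The theorems of Sections~\ref{sc:suff}--\ref{sc:ext} use only that $\X$ is a finite connected graph, with at least two vertices, and that $\h$ is its path metric. They therefore cover other neighbour relations, such as node privacy for networks.

\subsection{Query model}
A \emph{query} consists of a finite set $E$ of responses and, for each $\md\in\D$, a non-empty set $G_\md\subseteq E$ of \emph{correct} responses. This includes estimating a function to a given accuracy and finding an approximate optimiser of a loss.

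\begin{definition}[Compatible set]
A set $A\subseteq\D$ is \emph{compatible} if some response is correct for every $\md\in A$.
\end{definition}

Singletons are compatible, as are subsets of compatible sets.

\begin{example}[Categorical data]
Suppose each row records an occupation and the total for each occupation has been published. We may take $\D$ to be the databases with these totals, so that no two admissible databases are neighbours. To ask for a sanitised database with at most $r$ wrong rows, put $E=D^n$ and $G_\md=B(\md,r)$. A set is then compatible when it lies in a Hamming ball of radius $r$.
\end{example}

\subsection{Response mechanism}
We identify a response mechanism with its family of probability mass functions $\{P_\x\mid\x\in\X\}$. A mechanism may abstain by returning a symbol $\bot\notin E$. It is \emph{never wrong} if $P_\md(G_\md\cup\{\bot\})=1$ for all $\md\in\D$.

For a non-negative function $g$ on a finite set, we write $g(A)=\sum_{y\in A}g(y)$, and $\|g\|$ for its total mass. Maxima and positive parts $(\cdot)_+$ of functions are taken pointwise, and an empty maximum is zero.

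\subsection{Differential privacy}

\begin{definition}[Differential privacy]
A mechanism is $(\e,\delta)$-differentially private if $P_\x(A)\le e^\e P_{\x'}(A)+\delta$ for all $\x\sim\x'$ and all sets $A$ of outputs.
\end{definition}

Applying the definition along a shortest path gives, whenever $\h(\x,\z)\le r$,
\begin{equation}\label{eq:group}
P_\x(A)\le e^{\e r}\bigl(P_\z(A)+r\delta\bigr)\quad\text{for all }A.
\end{equation}
Equivalently, $\|(e^{-\e r}P_\x-P_\z)_+\|\le r\delta$. We use two further standard facts. Applying a fixed map to the output preserves privacy. Also, if each $P_\x$ is changed by at most $\gamma$ in total variation, then privacy is preserved with $\delta$ replaced by
\begin{equation}\label{eq:perturb}
\delta+2e^\e\gamma.
\end{equation}

\section{Sufficient sets of neighbours}\label{sc:suff}

In this section we start from an arbitrary family of distributions, indexed by the admissible databases, and give a condition under which it can be made private.

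\subsection{Greedy selection}

\begin{definition}[Sufficient set]
Let $\mathcal G$ be a finite non-empty family of non-negative functions and let $b\ge1$ be an integer. A subfamily of at most $b$ members is \emph{$b$-sufficient} if its maximum $H$ satisfies
$$\|(g-H)_+\|\le\|H\|/b\quad\text{for every }g\in\mathcal G.$$
\end{definition}

The maximum of the whole family may have much greater mass than $H$. We ask only that each member, taken alone, lies almost under $H$. Existence follows from the usual greedy argument for coverage problems \cite{NWF78}.

\begin{lemma}\label{lm:greedy}
For every $b\ge1$, every such family has a $b$-sufficient subfamily.
\end{lemma}

\begin{proof}
Put $H_0=0$. For $k=1,\dots,b$, choose $g_k\in\mathcal G$ to maximise $a_k=\|(g_k-H_{k-1})_+\|$, and put $H_k=\max(H_{k-1},g_k)$. Then $\|H_b\|=a_1+\dots+a_b$. For any $g\in\mathcal G$ and every $k$,
$$\|(g-H_b)_+\|\le\|(g-H_{k-1})_+\|\le a_k.$$
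Averaging over $k$ gives the result.
\end{proof}

\subsection{Exponential mechanism on sufficient sets}

Let $\{P_\z\mid\z\in\D\}$ be probability mass functions on a finite set $\Omega$. Fix $\e>0$ and integers $t\ge1$ and $b\ge2$. We define functions $H_\x^j$ on $\Omega$, for $\x\in\X$ and $0\le j\le t$, by induction on $j$.

Let $H_\x^0=P_\x$ if $\x\in\D$, and $H_\x^0=0$ otherwise. Once level $j$ is defined for all databases, let $H_\x^{j+1}$ be the maximum of a $b$-sufficient subfamily of $\{H_{\x'}^j\mid\x'\sim\x\}$. Thus
\begin{equation}\label{eq:level}
\|(H_{\x'}^j-H_\x^{j+1})_+\|\le\|H_\x^{j+1}\|/b\quad\text{for every }\x'\sim\x.
\end{equation}
By induction, there are sets $W_\x^j$ such that
\begin{equation}\label{eq:witness}
H_\x^j=\max_{\z\in W_\x^j}P_\z,\qquad W_\x^j\subseteq\D\cap B(\x,j),\qquad|W_\x^j|\le b^j.
\end{equation}
In particular, $\sum_{j}|W_\x^j|\le2b^t$. All of these choices are fixed before the data are seen. Finally, put
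\begin{equation}\label{eq:f}
f_\x=\max_{0\le j\le t}e^{-\e j/2}H_\x^j.
\end{equation}
For admissible $\md$ we have $f_\md\ge P_\md$, and so $\|f_\md\|\ge1$.

\textbf{Remark:} If $\D=\X$, each $P_\z$ is the point mass at $\z$, and all neighbours are retained, then $f_\x(\z)=e^{-\e\h(\x,\z)/2}$ on $B(\x,t)$. This is a truncation of the discrete exponential mechanism with Hamming distance of \cite{HLM16}.

\begin{theorem}[Condition for differential privacy]\label{th:repair}
Let $0<\delta<1$ and $b\ge6te^\e/\delta$. Suppose that, for every $\x\in\X$ and every $S\subseteq\D\cap B(\x,t)$ with $|S|\le b^t$,
\begin{equation}\label{eq:cond}
\Bigl\|\max_{\z\in S}P_\z\Bigr\|\le\frac{\delta^2e^{-\e}}{36}\,e^{\e(t+\h(\x,\D))/2}.
\end{equation}
Then there is an $(\e,\delta)$-differentially private mechanism on $\X$, with outputs in $\Omega$, whose mass function at each $\md\in\D$ is $f_\md/\|f_\md\|$.
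\end{theorem}

\begin{proof}
Write $\lambda=\e/2$, $\theta=t/b$, $\tau=\delta/6$ and $\eta=\delta e^{-\e}/6$. Adjoin a point $*$ to $\Omega$, and extend $f_\x$ to a function $F_\x$ by setting
$$F_\x(*)=\eta e^{\lambda\h(\x,\D)}.$$
Let $Z_\x=\|F_\x\|>0$ and $R_\x=F_\x/Z_\x$. By (\ref{eq:witness}) and (\ref{eq:cond}), the last level carries little mass:
\begin{equation}\label{eq:last}
e^{-\lambda t}\|H_\x^t\|\le\tau F_\x(*)\le\tau Z_\x.
\end{equation}

Fix $\x\sim\x'$. We have $F_{\x'}(*)\le e^\lambda F_\x(*)$. On $\Omega$ we have $e^\lambda f_\x\ge e^{-\lambda j}H_\x^{j+1}$ for each $j<t$, and therefore
$$(f_{\x'}-e^\lambda f_\x)_+\le\sum_{j=0}^{t-1}e^{-\lambda j}(H_{\x'}^j-H_\x^{j+1})_++e^{-\lambda t}H_{\x'}^t.$$
By (\ref{eq:level}), the $j$th term of the sum has mass at most $e^{-\lambda j}\|H_\x^{j+1}\|/b\le e^\lambda Z_\x/b$. Together with (\ref{eq:last}), this gives
$$\|(F_{\x'}-e^\lambda F_\x)_+\|\le e^\lambda\theta Z_\x+\tau Z_{\x'}.$$
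Hence, for every $A\subseteq\Omega\cup\{*\}$,
\begin{equation}\label{eq:oneway}
Z_{\x'}\bigl(R_{\x'}(A)-\tau\bigr)\le e^\lambda Z_\x\bigl(R_\x(A)+\theta\bigr).
\end{equation}

Exchanging $\x$ and $\x'$, and taking $A$ to be the whole space, we find that $Z_\x(1-\tau)\le e^\lambda Z_{\x'}(1+\theta)$. Substituting this into (\ref{eq:oneway}) yields
$$\bigl(R_{\x'}(A)-\tau\bigr)\frac{1-\tau}{1+\theta}\le e^\e\bigl(R_\x(A)+\theta\bigr).$$
The fraction lies between $1-\tau-\theta$ and $1$, so
$$R_{\x'}(A)\le e^\e R_\x(A)+2\tau+(1+e^\e)\theta\le e^\e R_\x(A)+\tfrac23\delta.$$

For $\md\in\D$ we have $R_\md(*)\le\eta$. Replacing $R_\md$ by $f_\md/\|f_\md\|$ thus changes it by at most $\eta$ in total variation, which by (\ref{eq:perturb}) costs a further $\delta/3$. Mapping $*$ to any fixed point of $\Omega$ completes the proof.
\end{proof}

\textbf{Discussion:} Suppose an attacker knows that the database is uniformly distributed on $S$. After seeing one output, the best chance of identifying it is $\|\max_{\z\in S}P_\z\|/|S|$. Condition (\ref{eq:cond}) therefore says that the original family resists identification among a limited number of nearby candidates. It allows neighbouring databases to have distributions with disjoint supports.

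\section{Random partitions}\label{sc:part}

\subsection{Characterisation}

Throughout this section, $0<\delta\le1/17$ and $0<\e\le\ln(1/\delta)$. We set
\begin{equation}\label{eq:param}
t=\Bigl\lceil\frac{16}{\e}\ln\frac1\delta\Bigr\rceil,\qquad b=\B\lceil\frac{12te^\e}{\delta}\Bigr\rceil,\qquad N=b^{t+4}.
\end{equation}
For fixed $\e$, we have $\ln N=O(\ln^2(1/\delta))$.

\begin{definition}[Cluster]
A \emph{cluster} is a set consisting of a centre $\md\in\D$ and at most $N$ other members of $\D\cap B(\md,2t)$. A partition of $\D$ is \emph{compatible} if all its blocks are compatible, and it \emph{preserves} a cluster if the cluster lies in one block.
\end{definition}

\begin{theorem}[Equivalence]\label{th:equiv}
For every query, each of the following statements implies the next.
\begin{enumerate}
\item[(a)] There is an $(\e/34,N^{-2})$-differentially private mechanism which is never wrong, and which abstains with probability at most $1/2$ on each admissible database.
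\item[(b)] For every random cluster $S$, there is a compatible set $A$ with
$$\Prob(S\subseteq A)\ge\delta^3\,\Prob(S\cap A\ne\emptyset)>0.$$
\item[(c)] For every random cluster $S$, there is a compatible partition which preserves $S$ with probability at least $\delta^3$.
\item[(d)] There is a random compatible partition which preserves each cluster with probability at least $\delta^3$.
\item[(e)] There is an $(\e,\delta)$-differentially private mechanism which always gives a correct response on every admissible database.
\end{enumerate}
\end{theorem}

\begin{proof}
``(a) $\Rightarrow$ (b)'': Let $\{P_\x\}$ be the mechanism. We use its accuracy only through the following property, which holds with $G=G_\md$.
\begin{quote}
$(\dagger)$ For each cluster $S$ with centre $\md$ there is $G\subseteq E$ with $P_\md(G)\ge1/2$, such that every $y\in G$ with $\min_{\z\in S}P_\z(y)>0$ is correct for all members of $S$.
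\end{quote}
Fix such a cluster. Since $\e t\le17\ln(1/\delta)$, we have $e^{-2t\e/34}\ge\delta$. By (\ref{eq:group}), for each $\z\in S$, both $(\delta P_\md-P_\z)_+$ and $(\delta P_\z-P_\md)_+$ have mass at most $2tN^{-2}\le\delta/(4N)$. Summing over the members of $S$ other than $\md$ gives
\begin{equation}\label{eq:minmax}
\sum_{y\in G}\min_{\z\in S}P_\z(y)\ge\frac\delta2-\frac\delta4=\frac\delta4,\qquad\Bigl\|\max_{\z\in S}P_\z\Bigr\|\le\frac{1+\delta/4}{\delta}\le\frac2\delta.
\end{equation}

For $y\in E$ and $v>0$, consider the compatible set
$$A_{y,v}=\{\z\in\D\mid y\in G_\z,\ P_\z(y)\ge v\}.$$
Now let $S$ be random. By $(\dagger)$ and (\ref{eq:minmax}),
$$\sum_y\int_0^1\Prob(S\subseteq A_{y,v})\,dv\ge\frac\delta4,\qquad\sum_y\int_0^1\Prob(S\cap A_{y,v}\ne\emptyset)\,dv\le\frac2\delta.$$
For some $(y,v)$, therefore, the second integrand is positive and the first is at least $\delta^2/8\ge\delta^3$ times the second.

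``(b) $\Rightarrow$ (c)'': Apply (b) to obtain $A_1$. Given $A_1,\dots,A_{i-1}$, let $U_i$ be the event that $S$ meets none of them. If $\Prob(U_i)>0$, apply (b) to $S$ conditioned on $U_i$ to obtain $A_i$. Each step removes at least one possible value of $S$, so the process terminates.

Take as blocks the non-empty sets $A_i\setminus(A_1\cup\dots\cup A_{i-1})$, with the remaining databases as singletons. Letting $U_1$ be the sure event, the probability that $S$ is preserved is at least
$$\sum_i\Prob(U_i,\ S\subseteq A_i)\ge\delta^3\sum_i\Prob(U_i,\ S\cap A_i\ne\emptyset)=\delta^3.$$

``(c) $\Rightarrow$ (d)'': This is the minimax theorem for the finite game in which one player chooses a compatible partition and the other a cluster.

``(d) $\Rightarrow$ (e)'': Write $p=\delta^3$. Let $\Omega$ be the set of pairs $(\Pi,A)$, where $\Pi$ is a compatible partition and $A$ is one of its blocks. Let $\mu(\Pi,A)$ be the probability of $\Pi$. For each $\z\in\D$, the set
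$$\Omega_\z=\{(\Pi,A)\in\Omega\mid\z\in A\}$$
satisfies $\mu(\Omega_\z)=1$. The probability that a cluster $S$ is preserved is $\mu(\bigcap_{\z\in S}\Omega_\z)$.

Fix $\md\in\D$. Consider the restrictions of $\mu$ to the sets $\Omega_\md\setminus\Omega_\z$, for $\z\in\D\cap B(\md,2t)$, and choose an $N$-sufficient subfamily of these functions. Its indices, together with $\md$, form a cluster $S_\md$. Put $C_\md=\bigcap_{\z\in S_\md}\Omega_\z$. The maximum of the subfamily is the restriction of $\mu$ to $\Omega_\md\setminus C_\md$, which has mass at most $1$. Hence
\begin{equation}\label{eq:core}
\mu(C_\md)\ge p,\qquad\mu(C_\md\setminus\Omega_\z)\le1/N\quad\text{for all }\z\in\D\cap B(\md,2t).
\end{equation}
Let $P_\md$ be the restriction of $\mu$ to $C_\md$, normalised to have mass $1$. Then $P_\md\le\mu/p$.

We apply Theorem~\ref{th:repair} to this family, with $\delta/2$ in place of $\delta$. Let $S\subseteq\D\cap B(\x,t)$ be non-empty with $|S|\le b^t$, and fix $\z_0\in S$. Every member of $S$ is within distance $2t$ of $\z_0$. Treating $\Omega_{\z_0}$ and its complement separately, (\ref{eq:core}) gives
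$$\Bigl\|\max_{\z\in S}P_\z\Bigr\|\le\frac1p+\frac{b^t}{Np}\le2\delta^{-3}.$$
As $e^{\e t/2}\ge\delta^{-8}$ and $e^{-\e}\ge\delta$, the right-hand side of (\ref{eq:cond}) for $\delta/2$ is at least $\delta^{-5}/144\ge2\delta^{-3}$. We obtain an $(\e,\delta/2)$-differentially private mechanism whose mass function at $\md\in\D$ is $f_\md/\|f_\md\|$.

By (\ref{eq:witness}) and (\ref{eq:core}), this mass function gives the complement of $\Omega_\md$ probability at most
$$\frac{2b^t}{Np}=\frac{2}{b^4\delta^3}\le\frac{\delta e^{-\e}}4.$$
Condition it on $\Omega_\md$, for each $\md\in\D$. By (\ref{eq:perturb}), the result is $(\e,\delta)$-differentially private. Finally, map each $(\Pi,A)$ to a response that is correct for all members of $A$. On input $\md\in\D$ we always have $\md\in A$, so the response is correct.
\end{proof}

\textbf{Remark:} If (e) fails, then so does (b). There is then a single random cluster which, given that it meets any particular compatible set, lies inside that set with probability less than $\delta^3$. Conversely, such a cluster rules out (a). This method of proving lower bounds is therefore complete, up to the stated change in parameters.

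\textbf{Remark:} It is not enough to preserve pairs. Let a response be correct if it names a row and gives its value. Publishing a uniformly chosen row is $(0,1/n)$-differentially private, and the corresponding partition rarely separates two nearby databases. However, let $\md$ be uniform on $D^n$ and let $\md_i$ be $\md$ with row $i$ resampled. The set $\{\md,\md_1,\dots,\md_n\}$ is compatible with probability at most $n/|D|$. Taking $n=N$ and $D$ large shows that $N^{-2}$ cannot be replaced by $N^{-1}$ in (a).

\subsection{Optimal sanitisation}

We now allow mechanisms to make errors, and measure them by their maximal expectation, as in \cite{HLM16}. Let $Q$ map $\X$ into a space with metric $\rho$, and suppose that $\rho(Q(\md),Q(\md'))\le\Delta\h(\md,\md')$ for all $\md,\md'\in\D$. Define
$$\E(\e,\delta)=\min\ \max_{\md\in\D}\mathbb E\bigl[\rho(Q(X_\md),Q(\md))\bigr],$$
where the minimum is over all $(\e,\delta)$-differentially private mechanisms that return a sanitised database $X_\md\in\X$. The Hamming error of the identity query is the case $\rho=\h$ and $\Delta=1$.

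Let $r^*$ be the least $r\ge0$ for which statement (d) holds with
$$G_\md=\{\x\in\X\mid\rho(Q(\x),Q(\md))\le r\}.$$
For the identity query, $r^*$ is the least radius of a random partition of $\D$ that preserves each cluster with probability at least $\delta^3$.

\begin{theorem}[Error]\label{th:error}
For every $\D$ and $Q$ as above,
$$\E(\e,\delta)\le r^*\le2\,\E(\e/34,N^{-2})+2t\Delta.$$
\end{theorem}

\begin{proof}
The first inequality is (d) $\Rightarrow$ (e). For the second, take a mechanism attaining $\E_0=\E(\e/34,N^{-2})$, and put $r=2\E_0+2t\Delta$. Given a cluster with centre $\md$, let $G=\{\x\mid\rho(Q(\x),Q(\md))\le2\E_0\}$. Markov's inequality gives $P_\md(G)\ge1/2$. By the triangle inequality, each member of $G$ has error at most $r$ for every member of the cluster. Thus $(\dagger)$ holds, and (b), (c) and (d) follow as before.
\end{proof}

\section{Extension of mechanisms}\label{sc:ext}

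It is often easy to design a mechanism that is private on well-behaved databases only. We say that a family $\{P_\md\mid\md\in\D\}$ is \emph{$(\e,\delta)$-differentially private on $\D$} if (\ref{eq:group}) holds for all pairs in $\D$, with distances measured in $\X$. The restriction of any $(\e,\delta)$-differentially private mechanism has this property.

For $\delta=0$, every such family extends to $\X$ at the cost of doubling $\e$ \cite{BCSZ18}. Theorem~\ref{th:repair} gives an extension theorem for $\delta>0$, with a factor arbitrarily close to two.

\begin{theorem}[Extension]\label{th:ext}
Let $0\le\e_0<\e/2$ and $0<\delta<1$, and put
$$t=\Bigl\lceil\frac{\ln(288e^\e/\delta^2)}{\e/2-\e_0}\Bigr\rceil,\qquad b=\Bigl\lceil\frac{12te^\e}\delta\Bigr\rceil,\qquad\delta_0=\frac{\delta e^{-\e}}{8tb^t}.$$
For every $\D\subseteq\X$, every family that is $(\e_0,\delta_0)$-differentially private on $\D$ is the restriction of an $(\e,\delta)$-differentially private mechanism on $\X$.
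\end{theorem}

\begin{proof}
We check (\ref{eq:cond}) with $\delta/2$ in place of $\delta$. Let $S\subseteq\D\cap B(\x,t)$ be non-empty with $|S|\le b^t$. Let $\z_0$ be an admissible database nearest to $\x$, and put $r=t+\h(\x,\D)\le2t$. Every $\z\in S$ is within distance $r$ of $\z_0$, so $\|(e^{-\e_0r}P_\z-P_{\z_0})_+\|\le2t\delta_0$. Therefore
$$\Bigl\|\max_{\z\in S}P_\z\Bigr\|\le e^{\e_0r}(1+2tb^t\delta_0)\le2e^{\e_0r}\le\frac{\delta^2e^{-\e}}{144}\,e^{\e r/2},$$
where the last step uses $r\ge t$. Theorem~\ref{th:repair} now gives an $(\e,\delta/2)$-differentially private mechanism with mass function $f_\md/\|f_\md\|$ at each $\md\in\D$.

For $\z\in W_\md^j$, privacy on $\D$ gives $\|(e^{-\e j/2}P_\z-P_\md)_+\|\le t\delta_0$. Hence $\|f_\md\|\le1+2tb^t\delta_0$. Since $f_\md\ge P_\md$, the total variation distance from $f_\md/\|f_\md\|$ to $P_\md$ is at most $2tb^t\delta_0=\delta e^{-\e}/4$. By (\ref{eq:perturb}), we may restore $P_\md$ at every admissible database at a cost of $\delta/2$.
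\end{proof}

\textbf{Remark:} For $\e_0=\e/3$ and $2\delta\le\e\le1$, we have $\ln(1/\delta_0)=O(\e^{-1}\ln^2(1/\delta))$. The proofs of Lemma~\ref{lm:greedy} and Theorems~\ref{th:repair} and~\ref{th:ext} also apply to continuous outputs, with densities and integrals in place of mass functions and sums.

\begin{example}[Restricted sensitivity]
Let $Q:\D\to\mathbb R^k$ be $1$-Lipschitz for some norm. Let $Y$ be noise such that $v+Y$ and $Y$ are $(\e_0,\delta_0)$-indistinguishable for all $v$ in the unit ball. Dividing a shift into unit steps shows that $Q(\md)+Y$ is private on $\D$. By Theorem~\ref{th:ext}, some $(\e,\delta)$-differentially private mechanism has exactly this distribution on every admissible database. Noise can thus be calibrated to the restricted sensitivity of \cite{BBD13} for any norm and any $\D$, with a loss that does not depend on $k$. No Lipschitz extension of $Q$ is needed, and in general a good one does not exist \cite{RS16}.
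\end{example}

\section{Optimality}\label{sc:opt}

The construction of Section~\ref{sc:suff} branches $b$ ways at each of $t$ levels, and this is why $N$ is not polynomial in $1/\delta$. We now show that this growth cannot be avoided.

\subsection{The committee query}

Fix integers $u\ge1$, $q\ge2$ and $n\ge s=4u$. A \emph{committee} is a set $I$ of $s$ rows. Each row records a vote in $\{1,\dots,q\}$ for every committee to which it belongs, so $|D|=q^{\binom{n-1}{s-1}}$. Write $c_\x(I,w)$ for the number of votes for $w$ in committee $I$.

A database $\md$ is admissible if at least one eighth of the committees give some candidate more than $3u$ votes. A response $(I,w)$ is correct if $c_\md(I,w)>2u$, that is, if $w$ has a majority in $I$.

\begin{lemma}\label{lm:comm}
Let $q\ge e^\e/\delta$. Suppose that an $(\e,\delta)$-differentially private mechanism returns, on each $\md\in\D$, a pair with $c_\md(I,w)\ge1$ with probability at least $\beta$. Then $\beta\le14ns^2e^{\e s}\delta$.
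\end{lemma}

\begin{proof}
Generate a random database $\x$ by running an independent P\'olya urn in each committee. After $j$ members have voted, the next votes for $w$ with probability $(c+1/q)/(j+1)$, where $c$ is the current count of $w$. The votes are exchangeable. Hence, given the other $s-1$ votes, any one member votes for $w$ with probability $(c+1/q)/s$, where $c$ is the count of $w$ among the others.

If the term $1/q$ were omitted, the final count of the first member's candidate would follow the standard two-colour urn and be uniform on $\{1,\dots,s\}$. By monotone coupling, this count exceeds $3u$ with probability at least $1/4$. The fraction of committees with such a candidate therefore has mean at least $1/4$, and so $\Prob(\x\in\D)\ge1/7$.

Obtain $\x'$ from $\x$ by resampling a uniformly chosen row, conditionally on the other rows. The pair $(\x,\x')$ is exchangeable. Let $m_j$ be the probability that the response on $\x$ is a pair with count $j$ in $\x$. For $1\le j\le s$, apply the privacy inequality to the set of pairs with count $j$ in $\x$ and count $j-1$ in $\x'$, and take expectations. Using exchangeability on the right-hand side,
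$$m_j\,\frac jn\,\frac{s-j+1-1/q}s\le e^\e\,m_{j-1}\,\frac{s-j+1}n\,\frac{j-1+1/q}s+\delta.$$
Multiplying by $ns/(s-j+1)$ and using $m_j,m_{j-1}\le1$, we obtain
$$jm_j\le e^\e(j-1)m_{j-1}+\frac{s+e^\e}q+ns\delta\le e^\e(j-1)m_{j-1}+2ns\delta.$$
By induction, $jm_j\le2ns\delta\,je^{\e j}$ for $j\ge1$. Hence $\beta/7\le\sum_{j=1}^sm_j\le2ns^2e^{\e s}\delta$.
\end{proof}

\subsection{Size of clusters}

\begin{theorem}[Optimality]\label{th:opt}
There is an absolute constant $c>0$ with the following property. Let $0<\e\le1$ and $0<\delta\le\min(c,\e^{16})$, and define $t$ and $N$ by (\ref{eq:param}). Then there is a query on $D^n$, with $n\le1/\delta$, such that:
\begin{enumerate}
\item some random compatible partition preserves each cluster of size at most $N^c$ with probability at least $1/16$;
\item no $(\e,\delta)$-differentially private mechanism is correct with probability at least $1/2$ on every admissible database.
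\end{enumerate}
\end{theorem}

\begin{proof}
Write $L=\ln(1/\delta)$. Take the committee query with
$$n=\lfloor\delta^{-1/4}\rfloor,\qquad u=\lfloor L/(16\e)\rfloor,\qquad q=\lceil e^\e/\delta\rceil.$$
We have $s\le t\le17L\delta^{-1/16}$, so $32t\le\sqrt n$ once $\delta$ is small enough. Also $e^{\e s}\le\delta^{-1/4}$. Lemma~\ref{lm:comm} then gives $\beta\le\delta^{1/4}<1/2$, which is the second claim.

For the first claim, choose a committee $I$ uniformly. Partition $\D$ according to the candidate with a majority in $I$, leaving databases with no majority as singletons. This partition is compatible.

Consider a cluster with centre $\md$. With probability at least $1/8$, some candidate has more than $3u$ votes in $I$ under $\md$. This candidate keeps a majority in every $\z$ that differs from $\md$ on fewer than $u$ rows of $I$. For a fixed $\z\in B(\md,2t)$, the probability of $u$ or more differences in $I$ is at most
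$$\binom{4u}u\Bigl(\frac{2t}n\Bigr)^u\le\Bigl(\frac{32t}n\Bigr)^u\le n^{-u/2}.$$
So each cluster of size at most $n^{u/2}/16$ is preserved with probability at least $1/16$. Finally, $\ln(n^{u/2}/16)=\Omega(L^2/\e)$, while $\ln N=O(L^2/\e)$.
\end{proof}

\subsection{Cost of extension}

\begin{theorem}[No polynomial extension]\label{th:noext}
Fix $\e>0$ and $C\ge1$. For arbitrarily small $\delta$, there is a family which is $(\e,\delta_0)$-differentially private on a subset of some $D^n$, with $\ln(1/\delta_0)=\Omega(\ln^{3/2}(1/\delta))$, and which has no $(C\e,\delta)$-differentially private extension. The implied constant depends only on $\e$ and $C$.
\end{theorem}

\begin{proof}
Take the committee query with $u$ large and
$$n=\lceil e^{\e u}\rceil,\qquad\delta=e^{-(5C+2)\e u},\qquad q=\lceil e^{C\e}/\delta\rceil.$$
Let $\D'$ be a maximal subset of $\D$ whose pairwise distances exceed $u$. Put $k=\e\sqrt u$ and $\psi(c)=\frac12\min(1,e^{k(c-3u)})$. On input $\md\in\D'$, choose $I$ uniformly. If some $w$ has a majority in $I$, return $(I,w)$ with probability $\psi(c_\md(I,w))$. In all other cases, abstain. The response is correct with probability at least $1/16$.

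To check privacy, let $\md,\md'\in\D'$ be at distance $r>u$, and let $J$ be the number of rows of $I$ on which they differ. Condition on a committee with $J\le r/\sqrt u$. For each $w$, the two values of $\psi$ are within a factor $e^{kJ}\le e^{\e r}$. If $w$ has no majority under $\md'$, then its value of $\psi$ there is at most $e^{-ku}$. The probabilities of abstaining lie in $[1/2,1]$, and so are also within a factor $e^{\e r}$. As at most one pair can be returned for each $I$, it follows that
$$P_\md(A)\le e^{\e r}\bigl(P_{\md'}(A)+e^{-ku}\bigr)+\Prob(J>r/\sqrt u).$$
With $j=\lceil r/\sqrt u\rceil\ge\sqrt u$, the last term is at most
$$\binom sj\Bigl(\frac rn\Bigr)^j\le\Bigl(\frac{4eu^{3/2}}n\Bigr)^j\le e^{-\e u^{3/2}/2}$$
for large $u$. The family is therefore $(\e,\delta_0)$-differentially private on $\D'$, with $\delta_0=2e^{-\e u^{3/2}/2}$.

Suppose it has a $(C\e,\delta)$-differentially private extension. Each $\md\in\D$ is within distance $u$ of some $\md'\in\D'$, and every pair that is correct for $\md'$ has more than $u$ votes in $\md$. By (\ref{eq:group}) and Lemma~\ref{lm:comm},
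$$\frac{e^{-C\e u}}{16}-u\delta\le14ns^2e^{C\e s}\delta\le448u^2e^{-(C+1)\e u}.$$
This is false for large $u$.
\end{proof}

\section{Conclusion}\label{sc:conc}

Whether a query can be answered with $(\e,\delta)$-differential privacy is governed by random partitions that keep small clusters of databases together. Sufficient sets of neighbours convert these partitions into mechanisms, and they also extend private mechanisms from arbitrary sets of databases.

The results are existential, and the mechanisms need not be efficient. The gap between $\delta$ and $N^{-2}$ widens as $\e$ decreases, and Theorem~\ref{th:opt} shows that this is inherent in the criterion. For extension at fixed $\e$, the required value of $\ln(1/\delta_0)$ lies between the orders $\ln^{3/2}(1/\delta)$ and $\ln^2(1/\delta)$. We have not determined the exact exponent.

\end{document}
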